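# Mixed Pixels in Locally Sparse Reconstruction with the $\ell^{1,\infty}$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell^{1,\infty}$-norm is a convex substitute for the requirement that each pixel of an image use a single atom of a dictionary. We ask how many pixels of the regularized solution are mixed, and where they lie, when the data contain Gaussian noise and the grid is refined at a fixed regularization parameter.

For every bounded injective forward operator, three atoms per pixel suffice with probability tending to one. For compact operators two suffice. We determine the expected number of mixed pixels up to a bounded error. If it diverges, the mixed pixels obey Poisson statistics that do not depend on the true image. For the planar Radon transform on $M$ pixels their number is of order $M^{1/4}$.

For a blur with any square integrable kernel in dimension at least two, the expected number stays bounded. The mixed pixels then converge to a point process on the region boundaries, which is determinantal given the data. This yields the limiting probability that the relaxation is tight.

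## 1 Introduction

In dynamic and spectral imaging one often expects the signal in each pixel to be a multiple of one atom of a dictionary $B=(b_1,\dots,b_N)\in\mathbb R^{T\times N}$. The coefficient matrix $U\in\mathbb R^{M\times N}$ should then be *locally 1-sparse*, i.e. $\|U\|_{0,\infty}=\max_i\|u_{i\bullet}\|_0\le1$. Heins, Moeller and Burger [1] proposed to promote this by bounding $\|U\|_{1,\infty}=\max_i\sum_j|u_{ij}|$. For a forward operator $A$ and data $W$ they solve

$$
\min_{U\ge0}\ \frac12\|AUB^\top-W\|^2+\beta\sum_{i,j}u_{ij}\qquad\text{s.t.}\qquad\sum_{j=1}^Nu_{ij}\le v\quad\forall i,\tag{1}
$$

with $v>0$ and $\beta\ge0$. On a fixed grid they show that the support concentrates on the row maxima of $A^\top WB$ as $v\to0$. In their deblurring experiment on $200^2$ pixels they report only one active atom per pixel, although the relaxation is not tight in general.

This observation is surprising, since one expects mixtures in the pixels cut by a boundary between two regions. It suggests the question of *how many pixels are mixed, and which ones, if $v$ is fixed and $M\to\infty$*. Two operators from [1] are of particular interest:

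- *Convolutions*, which occur in microscopy and spectral imaging and are used in the experiments of [1].
- *The Radon transform*, which models positron emission tomography (PET) and is left for future work in [1].

Throughout we consider data $W=W_0+\sigma\xi$, where $\xi$ is standard Gaussian white noise, $\sigma>0$, and $W_0$ is arbitrary. The atoms are unit vectors, no two of them parallel. We treat the slack as an additional label by setting $b_0=0$ and $u_{i0}=v-\sum_{j\ge1}u_{ij}$.

**Definition 1 (Mixed Pixel).** Let $S_i(U)=\{j\in\{0,\dots,N\}:u_{ij}>0\}$. The pixel $i$ is *mixed* if $|S_i(U)|\ge2$.

Every pixel that uses two or more atoms is mixed.

### 1.1 Contributions

Two kinds of bounds are available in the literature. The Shapley–Folkman lemma and representer theorems [2, 3] give a minimizer whose number of mixed pixels is at most the number of measurements. This is of no use for an injective blur. In bang-bang and multi-bang control the continuous solution is often unmixed almost everywhere [4], and piecewise constant discretizations of mesh size $h$ have $L^1$-error $O(h)$ under a structural assumption [5]. In dimension $d$ this leaves room for $h^{1-d}$ mixed pixels. Precise descriptions of supports on fine grids are known for finitely many spikes [6], whereas here the critical set is a whole interface.

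Our answer is governed by the quantities

$$
\lambda_i=\frac{v\,w(B)}{\sigma}\|a_i\|,\qquad\lambda=\sum_{i=1}^M\lambda_i,\qquad w(B)=\mathbb E\max_{0\le j\le N}\langle\xi_0,b_j\rangle,\tag{2}
$$

where the $a_i$ are the columns of $A$ and $\xi_0\sim\mathcal N(0,I_T)$. Under grid refinement the expected number of mixed pixels is $\lambda+O(1)$ for every bounded injective operator (Theorem 2). If $\lambda\to\infty$, we obtain Poisson and Gaussian limit laws (Theorem 3). For convolutions with $d\ge2$ and bounded $\lambda$ we obtain a determinantal limit law (Theorem 4). Neither smoothness of the interfaces nor a structural assumption is needed. To our knowledge these three theorems are new.

Several of the tools are known.

- Stein's lemma identifies expected face dimensions with degrees of freedom [7, 8]. See [9] for relations to Gaussian widths and intrinsic volumes, and [10] for a central limit theorem for cones.
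- Parametrizing the data by solution and residual is the method of [11, 12]. The resulting Gaussian change of variables is of the type studied by Ramer [13].
- The slicing argument in Theorem 1(c) resembles the isolation arguments of smoothed analysis [14].
- A link between fractional variables of linear programs, zonotope tilings and determinantal sampling appears in [15], building on work of Dyer and Frieze.
- The interface measure is constructed by the second moment method for occupation densities [16].

### 1.2 Organization of this Work

Section 2 treats a fixed grid. Section 3 studies grid refinement for general operators and applies the results to the Radon transform. Section 4 is devoted to square integrable blurs. The interface measure needed there is constructed in Appendix A.

## 2 Basic Properties and Formulations

In this section we express mixing through the residual and derive identities that hold on every grid.

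### 2.1 Optimality Conditions

The columns $a_i$ lie in a real separable Hilbert space $H$, and $AUB^\top=\sum u_{ij}\,a_i\otimes b_j$ lies in $\mathcal H=H\otimes\mathbb R^T$, as does $W_0$. We define $r^\top a\in\mathbb R^T$ by $\langle r^\top a,b\rangle=\langle r,a\otimes b\rangle$. We drop the constant $\frac12\|W\|^2$ from (1). The problem then involves only finitely many coordinates of $W$, so in this section we may take $H$ finite dimensional.

For $y\in\mathbb R^T$ put

$$
p_0(y)=0,\qquad p_j(y)=\langle y,b_j\rangle-\beta\quad(j\ge1),\qquad J(y)=\operatorname*{argmax}_{0\le j\le N}p_j(y).
$$

**Lemma 1 (Optimality).** *Let $U$ be feasible, $z=AUB^\top$ and $r=W-z$. Then $U$ is a minimizer if and only if $S_i(U)\subset J_i:=J(r^\top a_i)$ for all $i$. Minimizers for data $W,W'$ satisfy*

$$
\langle r-r',z-z'\rangle\ge0.\tag{3}
$$

*In particular, $z$ is unique and 1-Lipschitz in $W$.*

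*Proof.* The first order condition says that $U$ maximizes $\sum_{i,j}\tilde u_{ij}\,p_j(r^\top a_i)$ over all feasible $\tilde U$. This is the first claim. Adding the conditions for $U$ and $U'$ gives (3), which is equivalent to $\|z-z'\|^2\le\langle W-W',z-z'\rangle$. ∎

We call $m_i=\dim\operatorname{aff}\{b_j:j\in J_i\}$ the *mixing order* of pixel $i$. By our assumption on the atoms, no three of the points $b_0,\dots,b_N$ are collinear. Hence $m_i=1$ if and only if $|J_i|=2$.

Except in Corollary 1, we assume from now on that the $a_i$ are linearly independent. Then $Z_i=\sum_ju_{ij}b_j$ and $z_i=a_i\otimes Z_i$ are unique and Lipschitz in $W$. We put

$$
E_i=a_i\otimes\operatorname{span}\{b_j-b_l:j,l\in J_i\},\qquad E=\bigoplus_iE_i .
$$

Once the sets $J_i$ are prescribed, $z_i$ lies in a fixed translate of $E_i$ and $r$ lies in a fixed translate of $E^\perp$.

**Lemma 2 (Mixing Order and Support).** *There is a minimizer with $|S_i|\le m_i+1$ for all $i$. Almost surely, every minimizer has $|S_i|\ge m_i+1$ for all $i$.*

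*Proof.* By Carathéodory's theorem, $Z_i/v$ is a convex combination of at most $m_i+1$ points $b_j$ with $j\in J_i$. These combinations define a minimizer by Lemma 1.

If some minimizer has $|S_i|\le m_i$ for some $i$, then $z$ lies in a translate of a proper subspace of $E$, determined by the supports. Thus $W=z+r$ lies in one of finitely many proper affine subspaces. ∎

Almost surely, therefore, the mixed pixels of every minimizer are those with $m_i\ge1$, and $S_i=J_i$ whenever $m_i\le1$.

**Lemma 3 (Derivative of the Solution).** *For $\tau\in\mathbb R^M$ let $z_\tau=\sum_i\tau_iz_i$. For almost every $W$,*

$$
\operatorname{div}z_\tau=\sum_i\tau_im_i,\qquad\det(I+Dz_\tau)=\prod_i(1+\tau_i)^{m_i}.
$$

*If $\tau_i>-1$ for all $i$, then $W\mapsto W+z_\tau$ is a bijection of $\mathcal H$.*

*Proof.* On the set of data with prescribed sets $J_i$, the vector $z$ is the orthogonal projection of $W$ onto $E$ plus a constant. Hence, almost everywhere on this set, $Dz_\tau$ vanishes on $E^\perp$ and acts on $E_i$ as multiplication by $\tau_i$. This gives both formulas.

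Let $\Gamma$ be the set of pairs $(r,Z)$ with $Z_i\in v\operatorname{conv}\{b_j:j\in J(r^\top a_i)\}$ for all $i$. By Lemma 1, the map $(r,Z)\mapsto r+\sum a_i\otimes Z_i$ is a bijection from $\Gamma$ onto $\mathcal H$. Lemma 1 also holds with the row bounds $(1+\tau_i)v$. So $(r,Z)\mapsto r+\sum(1+\tau_i)a_i\otimes Z_i$ is a bijection as well. ∎

### 2.2 Bounds on a Fixed Grid

**Theorem 1 (Mixing under Gaussian Noise).**

*(a) For every pixel, $\mathbb Em_i=\sigma^{-1}\mathbb E\langle\xi,z_i\rangle\le\lambda_i$.*

*(b) If $\tau_i>-1$ for all $i$, then*

$$
\mathbb E\Big[\prod_i(1+\tau_i)^{m_i}\exp\Big(-\frac{\langle\xi,z_\tau\rangle}{\sigma}-\frac{\|z_\tau\|^2}{2\sigma^2}\Big)\Big]=1 .
$$

*(c) Let $F$ be a set of labels such that $P_F=\operatorname{conv}\{b_j:j\in F\}$ has dimension $k$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $E_F=a_i\otimes\operatorname{span}(P_F-P_F)$. Then*

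$$
\mathbb P(J_i=F\mid\xi^\perp)\le\operatorname{vol}_k(P_F)\Big(\frac{v\|a_i\|}{\sqrt{2\pi}\,\sigma}\Big)^k .
$$

*Proof.* (a) The equality follows from Gaussian integration by parts and Lemma 3. The inequality follows from $\langle\xi,z_i\rangle\le v\max_j\langle\xi^\top a_i,b_j\rangle$.

(b) Apply the change of variables $\xi\mapsto\xi+z_\tau/\sigma$ to the integral of the Gaussian density. By Lemma 3 this map is a Lipschitz bijection with Jacobian $\prod_i(1+\tau_i)^{m_i}$.

(c) Suppose that $W$ and $W'$ both give $J_i=F$ and that $W-W'\in E_F$. Then $r-r'\perp E_F$, so (3) yields

$$
\|r-r'\|^2=-\langle r-r',z-z'\rangle\le0 .
$$

Hence $z-z'=W-W'\in E_F$, and independence of the columns gives $W-W'=z_i-z_i'$. For fixed $\xi^\perp$ the event is thus contained in a translate of $v\,a_i\otimes P_F$. The conditional density of $W$ is at most $(2\pi\sigma^2)^{-k/2}$. ∎

**Corollary 1 (Arbitrary Matrices).** *Let $A$ be arbitrary, and let $D$ be the smallest value of $\sum_i(|S_i|-1)$ among the minimizers of (1). Then $\mathbb ED\le\lambda$. In particular, (1) has a locally 1-sparse minimizer with probability at least $1-\lambda$.*

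*Proof.* Use the independent columns $(a_i,\varepsilon e_i)\in H\oplus\mathbb R^M$, with independent noise in the new coordinates. As $\varepsilon\to0$, the objective converges uniformly on the compact feasible set. So accumulation points of the minimizers from Lemma 2 solve the original problem. Support sizes are lower semicontinuous, whence $D\le\liminf\sum_im_i^\varepsilon$ along any sequence $\varepsilon\to0$. Now apply Fatou's lemma and Theorem 1(a). ∎

**Remark 1.** Coherent dictionaries are favorable here. From $\max_j\langle y,b_j\rangle\le\sum_{j\ge1}\langle y,b_j-b_{j-1}\rangle_+$ we get $w(B)\le(2\pi)^{-1/2}\sum_{j\ge1}|b_j-b_{j-1}|$. For atoms on a curve of finite length, as in kinetic modeling, this bound does not grow with $N$.

**Remark 2.** If $N\ge2$, some pair of atoms can mix. Let $b_j,b_l$ be distinct atoms with the largest inner product $c\in(-1,1)$, and let $y=b_j+b_l$. Then $\langle y,b_j\rangle=\langle y,b_l\rangle=1+c$, while all other labels give at most $\max(0,2c)<1+c$. Hence $J(ty)=\{j,l\}$ for large $t$.

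## 3 Asymptotic Sparsity under Grid Refinement

In this section we let the number of pixels tend to infinity. We divide $\Omega=[0,1]^d$ into $M=h^{-d}$ cubes $Q_i$ of side $h$. Let $\mathcal A:L^2(\Omega)\to H$ be bounded and injective, acting componentwise on $\mathbb R^T$-valued functions, and set $a_i=\mathcal A1_{Q_i}$.

We replace $\beta$ in (1) by $\beta h^d$, so that the linear term is an integral. With $J$ defined as before, the label sets become $J_i=J(h^{-d}r^\top a_i)$.

The quantities $\mathcal A,B,W_0,v,\beta,\sigma$ are fixed, and constants $C$ may depend on them. In the proofs we divide $W,U,v,\beta$ by $\sigma$ and so assume $\sigma=1$. We write $X$ for the number of mixed pixels.

### 3.1 Local Sparsity for Bounded Operators

We first compare the solution with the choice that the noise alone would make. Put $\zeta_i=v\max_j\langle\xi^\top a_i,b_j\rangle$, so that $\mathbb E\zeta_i=\lambda_i$ for $\sigma=1$. For $\tau\in\mathbb R^M$ let $\|\tau\|_h^2=M^{-1}\sum_i\tau_i^2$.

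**Lemma 4 (Comparison with Pure Noise).** *We have $\|z_\tau\|\le C\|\tau\|_h$ and*

$$
\Big|\langle\xi,z_\tau\rangle-\sum_i\tau_i\zeta_i\Big|\le C\|\tau\|_h .
$$

*Moreover, $\sum_i\tau_i\zeta_i$ is a $C\|\tau\|_h$-Lipschitz function of $\xi$.*

*Proof.* Since $|Z_i|\le v$, we have $\|z_\tau\|\le v\|\mathcal A\|\|\tau\|_h$. For $\omega\in\mathcal H$, the Cauchy–Schwarz inequality gives

$$
\sum_i|\tau_i|\,|\omega^\top a_i|\le\sum_i|\tau_i|\int_{Q_i}|\mathcal A^*\omega|\le\|\tau\|_h\|\mathcal A\|\|\omega\|.\tag{4}
$$

This implies the Lipschitz bound. Since $r=\xi+W_0-z$, Lemma 1 yields

$$
0\le\zeta_i-\langle\xi,z_i\rangle\le v\big(2|(W_0-z)^\top a_i|+\beta h^d\big).
$$

Multiply by $|\tau_i|$, sum, and use (4) together with $\|z\|\le v\|\mathcal A\|$. ∎

**Theorem 2 (Sparsity and Number of Mixed Pixels).**

*(a) With probability $1-O(M^{-1/2})$ there is a minimizer with $\|U\|_{0,\infty}\le3$.*

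*(b) If $\mathcal A$ is compact, then with probability tending to one $m_i\le1$ for all $i$. In that event the minimizer is unique and $\|U\|_{0,\infty}\le2$.*

*(c) We have $\lambda-C\le\mathbb EX\le\lambda$.*

*Proof.* We have $\|a_i\|\le\|\mathcal A\|M^{-1/2}$. Summing Theorem 1(c) over the label sets gives

$$
\mathbb P(m_i\ge k)\le C\|a_i\|^k,\qquad k=2,3.\tag{5}
$$

Part (a) follows from the case $k=3$, a union bound and Lemma 2.

Any sequence of normalized indicators $M^{1/2}1_{Q_i}$ tends weakly to zero as $h\to0$. For compact $\mathcal A$ this gives $M\max_i\|a_i\|^2\to0$, so the case $k=2$ proves the first claim in (b). If $|J_i|\le2$, then $Z_i$ determines the $i$th row of $U$, which proves the second.

Theorem 1(a) and Lemma 4 with $\tau\equiv1$ give $\lambda-C\le\mathbb E\sum_im_i\le\lambda$. By (5),

$$
\mathbb E\sum_im_i1_{\{m_i\ge2\}}\le C,\tag{6}
$$

and (c) follows. ∎

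**Remark 3.** The number three is optimal. Let $\mathcal A$ be the identity, $B=I_3$, $W_0=0$, $\beta=0$ and $v=\sigma=1$. The rows of $U$ are then independent projections of $\mathcal N(0,MI_3)$ vectors onto $\operatorname{conv}(0,e_1,e_2,e_3)$. Each lies in the interior of the facet opposite to $0$ with probability of order $1/M$. The number two is optimal by Theorem 4(c).

### 3.2 The Poisson Regime

Let $\mathcal E$ be the set of pairs $e=\{j,l\}$ with $0\le j<l\le N$, and put $b_e=b_j-b_l$. Let $\gamma_e$ be the standard Gaussian measure, within $b_e^\perp$, of the cone

$$
\{y\perp b_e:\ \langle y,b_{j'}-b_j\rangle\le0\ \text{ for all }j'\}.
$$

This is the external angle of $\operatorname{conv}(b_0,\dots,b_N)$ at $e$ if $e$ is an edge, and zero otherwise.

The first intrinsic volume of a polytope is the sum of its edge lengths weighted by the external angles. It also equals $\sqrt{2\pi}$ times the Gaussian mean of the support function (cf. [17]). Hence the numbers

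$$
\theta_e=\frac{|b_e|\,\gamma_e}{\sqrt{2\pi}\,w(B)}
$$

sum to one.

**Theorem 3 (Poisson Statistics).** *Suppose that $\lambda\to\infty$ as $h\to0$.*

*(a) $(X-\lambda)/\sqrt\lambda$ converges in distribution to $\mathcal N(0,1)$.*

*(b) Let $I_1,\dots,I_k$ be disjoint sets of pixels, depending on $h$, with $|I_n|/M\to0$ and $\sum_{i\in I_n}\lambda_i\to t_n<\infty$. The numbers of mixed pixels in these sets converge in distribution to independent Poisson variables with means $t_n$.*

*(c) If $\mathcal A$ is compact, the expected number of pixels with $J_i=e$ is $(\theta_e+o(1))\lambda$.*

*Proof.* Let $\tau$ depend on $h$ in such a way that $-1<\tau_i\le C$, $\|\tau\|_h\to0$ and $\sum\tau_i^2\lambda_i\le C$. We first show that

$$
\mathbb EV_\tau\to1,\qquad\text{where}\quad V_\tau=\prod_i(1+\tau_i)^{m_i}e^{-\tau_i\lambda_i}.\tag{7}
$$

Put $R_\tau=\langle\xi,z_\tau\rangle+\frac12\|z_\tau\|^2-\sum\tau_i\lambda_i$. Theorem 1(b) states that $\mathbb E[V_\tau e^{-R_\tau}]=1$. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $1\le\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/2}$. So Lemma 4 gives $\mathbb Ee^{tR_\tau}\to1$ for every real $t$. In particular $e^{-R_\tau}\to1$ in $L^2$.

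It remains to bound $V_\tau$ in $L^2$. Define $\tau'$ by $1+\tau_i'=(1+\tau_i)^4$. Then $\|\tau'\|_h\to0$ and $|\tau_i'-4\tau_i|\le C\tau_i^2$. Therefore

$$
\mathbb EV_\tau^2\le C\,\mathbb EV_{\tau'}^{1/2}\le C\big(\mathbb E[V_{\tau'}e^{-R_{\tau'}}]\big)^{1/2}\big(\mathbb Ee^{R_{\tau'}}\big)^{1/2}\le C,
$$

which proves (7).

(a) Choose $1+\tau_i=e^{t/\sqrt\lambda}$ for all $i$. By (7), the moment generating function of $(\sum m_i-\lambda)/\sqrt\lambda$ converges to $e^{t^2/2}$. By (6) we may replace $\sum m_i$ by $X$.

(b) Let $\tau$ be a constant in $(-1,0]$ on each $I_n$ and zero elsewhere. Then (7) gives convergence of the joint generating function of the sums $\sum_{i\in I_n}m_i$. By (5), the probability that $m_i\ge2$ for some $i\in I_n$ is at most $C|I_n|/M\to0$.

(c) The fitted data $z$ of all grids lie in one compact set $\mathcal K\subset\mathcal H$. Put

$$
\xi_i=\frac{\xi^\top a_i}{\|a_i\|}\sim\mathcal N(0,I_T),\qquad\eta_i=\frac{\sup_{z\in\mathcal K}|(W_0-z)^\top a_i|+\beta h^d}{\|a_i\|}.
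$$

If $J_i=e=\{j,l\}$, then $|\langle\xi_i,b_e\rangle|\le2\eta_i$ and $\langle\xi_i,b_{j'}-b_j\rangle\le2\eta_i$ for all $j'$. Hence the projection $\xi_i'$ of $\xi_i$ onto $b_e^\perp$ satisfies

$$
\langle\xi_i',b_{j'}-b_j\rangle\le C\eta_i\qquad\forall j'\notin e.
$$

None of these vectors $b_{j'}-b_j$ is parallel to $b_e$, so this event has probability at most $\gamma_e+C\eta_i$. It depends only on the component of $\xi$ orthogonal to $a_i\otimes b_e$. Theorem 1(c) now yields

$$
\mathbb P(J_i=e)\le\theta_e\lambda_i+C\|a_i\|\eta_i .
$$

Cover $\mathcal K$ by finitely many balls of radius $\delta$ and apply (4) at their centers. This gives $\sum\|a_i\|\eta_i\le\delta\sum\|a_i\|+C_\delta$ for every $\delta>0$, so the sum is $o(\lambda)$. The upper bound in (c) follows for each $e$.

By Theorem 2(c) and (6), the expectations in (c) add up to $\lambda+O(1)$. Since $\sum_e\theta_e=1$, every upper bound is attained asymptotically. ∎

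### 3.3 Application to Dynamic Positron Emission Tomography

Let $d=2$ and let $\mathcal A:L^2(\Omega)\to L^2([0,\pi)\times\mathbb R)$ be the Radon transform. It is compact and injective, and $\mathcal A^*\mathcal A$ has the kernel $|x-x'|^{-1}$ (cf. [18]). Hence $\|a_i\|^2=c_0h^3$ with $c_0=\iint_{\Omega^2}|x-x'|^{-1}\,dx\,dx'$, and

$$
\mathbb EX=\frac{v\,w(B)\sqrt{c_0}}{\sigma}\,M^{1/4}+O(1).
$$

With probability tending to one the reconstruction is locally 2-sparse. The expected number of pixels with two atoms is asymptotically the fraction $\sum_{e\not\ni0}\theta_e$ of $\mathbb EX$. This fraction is positive for $N\ge2$ by Remark 2. Locally the mixed pixels form a homogeneous Poisson process, whatever the true image is.

## 4 Mixed Pixels for Square Integrable Blurs

In this section we consider $\mathcal Af=\kappa*f$ with $H=L^2(\mathbb R^d)$ and $\kappa\ne0$. The Fourier transform of a nonzero compactly supported distribution is analytic, hence nonzero almost everywhere. So $\mathcal A$ is injective, and distinct translates of $\kappa$ are linearly independent. Plancherel's theorem and Fatou's lemma give

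$$
\sum_i\|a_i\|=\|\kappa*h^{-d}1_{[0,h]^d}\|\longrightarrow\|\kappa\|_{L^2}.
$$

Thus convolutions with $\hat\kappa\in L^\infty\setminus L^2$ fall under Theorem 3. From now on we assume $\kappa\in L^2(\mathbb R^d)$ and $d\ge2$. Then $\mathcal A$ is Hilbert–Schmidt, and $a(x)=\kappa(\cdot-x)\in H$ is continuous in $x$.

### 4.1 The Continuous Problem and its Interfaces

The data enter only through the backprojection $Y=\mathcal A^*W$, i.e. $Y(x)=W^\top a(x)$. This is a random element of $\mathcal Y=L^2(\Omega;\mathbb R^T)$. The continuous version of (1) is

$$
\min_{u\ge0,\ \sum_{j\ge1}u_j\le v}\ \frac12\|\mathcal AZ\|^2-\langle Y,Z\rangle+\beta\int_\Omega\sum_{j\ge1}u_j,\qquad Z=\sum_ju_jb_j.\tag{8}
$$

A minimizer exists by weak compactness. As in Lemma 1, $u$ is optimal if and only if its labels lie in $J(\hat y(x))$ for almost every $x$, where $\hat y=Y-\mathcal A^*\mathcal AZ$. The same proof gives $\|\mathcal A(Z-Z')\|^2\le\langle Y-Y',Z-Z'\rangle$. So the backprojected residual $\hat y=\Theta(Y)$ is unique and continuous in $Y$.

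For $e=\{j,l\}\in\mathcal E$ put

$$
q_e=p_j-p_l,\qquad O_e=\{y\in\mathbb R^T:\ \min(p_j(y),p_l(y))>p_{j'}(y)\ \ \forall j'\notin e\}.
$$

Thus $J(y)=e$ if and only if $q_e(y)=0$ and $y\in O_e$. We equip $\mathcal X=\Omega\times\mathcal E$ with the product $ds$ of Lebesgue and counting measure. For $y\in\mathcal Y$ and $s=(x,e)$ let

$$
\mu_y^\varepsilon(ds)=\frac1{2\varepsilon}\,1\{|q_e(y(x))|<\varepsilon,\ y(x)\in O_e\}\,ds .
$$

The limit $\mu_y$ as $\varepsilon\to0$, in the sense of Lemma 5 below, is the *interface measure*. Where $y$ is $C^1$ and $\nabla(q_e\circ y)\ne0$, the coarea formula identifies it as surface measure on the boundary between the labels $j$ and $l$, divided by $|\nabla(q_e\circ y)|$. We do not assume such regularity.

Let $g(x)=\xi^\top a(x)$, in a jointly measurable version, and let $\phi(x,e)=a(x)\otimes b_e$. For $\mathbf s=(s_1,\dots,s_k)\in\mathcal X^k$ with distinct positions $x_n$, the Gram matrix $G(\mathbf s)=(\langle\phi(s_n),\phi(s_{n'})\rangle)$ is invertible. It is the covariance of the Gaussian vector $q=(q_{e_n}(g(x_n)))_n$. The density $\rho(\mathbf s)$ of $q$ at zero therefore satisfies $\rho\le(\det G)^{-1/2}$.

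Conditioning the noise on $q=0$ gives

$$
\xi^{\mathbf s}=\xi-\sum_n(G^{-1}q)_n\,\phi(s_n),\qquad g^{\mathbf s}=\mathcal A^*\xi^{\mathbf s}.\tag{9}
$$

Let $\chi^{\mathbf s}$ be the indicator of the event that $g^{\mathbf s}(x_n)\in O_{e_n}$ for all $n$.

By independence of the translates, $g^{\mathbf s}(x_n)$ has a density on the hyperplane $\{q_{e_n}=0\}$, and $g^{\mathbf s}(x)$ has a density on $\mathbb R^T$ for every other $x$. No three of the $b_j$ are collinear, so almost surely

$$
g^{\mathbf s}(x_n)\notin\partial O_{e_n}\ \text{ for all }n,\qquad|J(g^{\mathbf s}(x))|=1\ \text{ for a.e. }x.\tag{10}
$$

The following formula of Kac–Rice type is proved in Appendix A.

**Lemma 5 (Interface Measure).** *There is a Borel map $y\mapsto\mu_y$ from $\mathcal Y$ to the finite measures on $\mathcal X$ such that $\mu_g^\varepsilon\to\mu_g$ weakly in probability. For every $k$ and every Borel function $F\ge0$,*

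$$
\mathbb E\int_{\mathcal X^k}F(\mathbf s,g)\,\mu_g^{\otimes k}(d\mathbf s)=\int_{\mathcal X^k}\rho(\mathbf s)\,\mathbb E\big[F(\mathbf s,g^{\mathbf s})\chi^{\mathbf s}\big]\,d\mathbf s.\tag{11}
$$

### 4.2 The Determinantal Limit

Let $\mathcal L_y$ be the positive trace class operator on $L^2(\mu_y)$ with kernel $v\langle\phi(s),\phi(s')\rangle$. For $f:\mathcal X\to[0,1]$ consider the Fredholm determinant

$$
\Delta_y(f)=\det(I+f\mathcal L_y)=\sum_{k\ge0}\frac{v^k}{k!}\int_{\mathcal X^k}\det G(\mathbf s)\prod_nf(s_n)\,\mu_y^{\otimes k}(d\mathbf s).
$$

The ratio $\Delta_y(f)/\Delta_y(1)$ is the generating functional of the determinantal point process with correlation operator $\mathcal L_y(I+\mathcal L_y)^{-1}$ (cf. [19]).

We record the mixed pixels in

$$
\Xi_h=\{(\text{center of }Q_i,\ J_i):m_i=1\}\subset\mathcal X.
$$

By Theorem 2(b), with probability tending to one there are no others.

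**Theorem 4 (Determinantal Statistics).** *Let $d\ge2$, let $\kappa\in L^2(\mathbb R^d)\setminus\{0\}$, and let $W_0$ be arbitrary.*

*(a) Almost surely, (8) has a unique minimizer, and it is unmixed almost everywhere. Moreover $\mu_{\hat y}^\varepsilon\to\mu_{\hat y}$ weakly in probability.*

*(b) For every bounded Borel function $\Psi$ on $\mathcal Y$ and every continuous $f:\mathcal X\to[0,1]$,*

$$
\lim_{h\to0}\mathbb E\Big[\Psi(Y)\prod_{s\in\Xi_h}f(s)\Big]=\mathbb E\Big[\Psi(Y)\,\frac{\det(I+f\mathcal L_{\hat y})}{\det(I+\mathcal L_{\hat y})}\Big].\tag{12}
$$

*(c) Let $f_0(x,e)=1\{0\in e\}$. The probability that the solution of (1) is locally 1-sparse converges to $\mathbb E[\Delta_{\hat y}(f_0)/\Delta_{\hat y}(1)]$. This limit is positive and at least $1-v\,w(B)\|\kappa\|/\sigma$. It is smaller than one if $N\ge2$.*

*Proof.* Rescaling to $\sigma=1$ divides $v$ by $\sigma$ and multiplies the interface measure by $\sigma$, so it leaves $\Delta$ unchanged. In Steps 1–3 we assume $W_0=0$, so that $Y=g$. In Steps 1 and 2, $\Psi\ge0$ is bounded and continuous. For $y,Z\in\mathcal Y$ define

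$$
Z[y](x)=v\,b_{\min J(y(x))},\qquad\mathcal T(y)=y+\mathcal A^*\mathcal AZ[y],\qquad\Lambda(y,Z)=e^{-\langle y,Z\rangle-\|\mathcal AZ\|^2/2}.
$$

The optimality condition for (8) shows that $\Theta(\mathcal T(y))=y$ for every $y$.

*Step 1: An exact formula on each grid.* Let $\Pi_h$ denote averaging over pixels, and let $a^h=\Pi_ha$, so that $a^h=h^{-d}a_i$ on $Q_i$. Fix $\mathbf s$ with positions in $k$ distinct pixels. Let $\mathcal M(\mathbf s)$ be the event that these pixels have the label sets $e_1,\dots,e_k$ and all other pixels have $|J_i|=1$.

Condition $\xi$ on the equations

$$
q_{e_n}(\xi^\top a^h(x_n))=0,\qquad n=1,\dots,k.
$$

Define $G^h$, $\rho^h$, $\xi^h$ and $g^h=\mathcal A^*\xi^h$ as in Section 4.1, with $a^h(x_n)$ in place of $a(x_n)$. Let $\chi^h$ indicate that $(\Pi_hg^h)(x_n)\in O_{e_n}$ for all $n$. Let $Z^h=Z[\Pi_hg^h]$ outside the $k$ pixels. On the pixel with label set $\{j,l\}$, let $Z^h$ be an independent uniform point of the segment $v[b_j,b_l]$. We claim that

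$$
\mathbb E[\Psi(Y)1_{\mathcal M(\mathbf s)}]=(vh^d)^k\det G^h\,\rho^h\ \mathbb E\big[\Psi(g^h+\mathcal A^*\mathcal AZ^h)\,\Lambda(g^h,Z^h)\,\chi^h\big].\tag{13}
$$

To see this, fix the component of the noise orthogonal to $\operatorname{span}(a_i)\otimes\mathbb R^T$, and work in the latter space. Let $\varphi$ be its standard Gaussian density, and let $V$ be the affine subspace defined by the $k$ equations.

By Lemma 1, the data in $\mathcal M(\mathbf s)$ are parametrized bijectively as $W=r+\mathcal AZ$. Here $r\in V$ has the prescribed ties and no others, and it determines $Z$ outside the $k$ pixels. The remaining values of $Z$ run through their segments with parameters $t\in[0,1]^k$. A tie in a further pixel occurs only on a null subset of $V$, because the $a_i$ are independent.

The map $(r,t)\mapsto W$ is piecewise affine. Its derivatives in $t$ are $vh^d\,a^h(x_n)\otimes b_{e_n}$, and these are orthogonal to $V$. So its Jacobian is $(vh^d)^k(\det G^h)^{1/2}$. Furthermore,

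$$
\varphi(r+\mathcal AZ)=\varphi(r)\,\Lambda(\mathcal A^*r,Z).
$$

Finally, the measure $\varphi(r)\,dr$ on $V$ is $(\det G^h)^{1/2}\rho^h$ times the law of the conditioned noise. These three facts give (13).

*Step 2: Passage to the limit.* Multiply (13) by the values of $f$ at the marked pixel centers, and sum over all configurations. The factor $h^{dk}$ turns the sum over configurations of size $k$ into $1/k!$ times an integral over $\mathcal X^k$. The integrand is zero if two positions share a pixel. By Theorem 2(b), the total differs by $o(1)$ from the expectation on the left of (12).

If $\chi^h=1$, every label in use satisfies $p_j\ge p_0=0$. Hence $\langle g^h,Z^h\rangle\ge0$ and $\Lambda\le1$. Hadamard's inequality gives

$$
\det G^h\,\rho^h\le(\det G^h)^{1/2}\le(2\|\kappa\|)^k.
$$

So dominated convergence applies to both the sum over $k$ and the integrals.

Fix $\mathbf s$ with distinct positions. Since $a^h\to a$ uniformly, we have $G^h\to G$ and $\rho^h\to\rho$. By (9), $\xi^h-\xi^{\mathbf s}\to0$ in $\mathcal H$ in probability. It follows that, in probability, $g^h$ and $\Pi_hg^h$ converge to $g^{\mathbf s}$ in $\mathcal Y$, and $(\Pi_hg^h)(x_n)\to g^{\mathbf s}(x_n)$.

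The map $y\mapsto Z[y]$ is continuous at every $y\in\mathcal Y$ with $|J(y(x))|=1$ almost everywhere. The $k$ exceptional pixels have vanishing volume. So (10) gives $\chi^h\to\chi^{\mathbf s}$ and $Z^h\to Z[g^{\mathbf s}]$ in probability. Using (11) in the second line, we obtain

$$
\begin{aligned}
\lim_{h\to0}\mathbb E\Big[\Psi(Y)\prod_{\Xi_h}f\Big]&=\sum_k\frac{v^k}{k!}\int_{\mathcal X^k}\prod_nf(s_n)\det G\,\rho\ \mathbb E\big[\Psi(\mathcal Tg^{\mathbf s})\Lambda(g^{\mathbf s},Z[g^{\mathbf s}])\chi^{\mathbf s}\big]\,d\mathbf s\\
&=\mathbb E\big[\Psi(\mathcal Tg)\,\Lambda(g,Z[g])\,\Delta_g(f)\big].
\end{aligned}\tag{14}
$$

*Step 3: Identification of the limit.* For $f\equiv1$, formula (14) reads

$$
\mathbb E\Psi(Y)=\mathbb E\big[\Psi(\mathcal Tg)\,\Lambda(g,Z[g])\,\Delta_g(1)\big].\tag{15}
$$

This is an equality of measures on $\mathcal Y$, so it holds for all bounded Borel $\Psi$. Since $\Theta\circ\mathcal T$ is the identity, the law of $\hat y$ has the positive density $\Lambda(y,Z[y])\Delta_y(1)$ with respect to the law of $g$.

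Almost surely $g$ has ties only on a null set, so the same holds for $\hat y$. Convergence in probability is preserved under an absolutely continuous change of measure. Together with Lemma 5 this proves (a).

Now apply (15) to the function $Y\mapsto\Psi(Y)\Delta_{\Theta(Y)}(f)/\Delta_{\Theta(Y)}(1)$. The right-hand side becomes that of (14), which proves (12) for continuous $\Psi$.

*Step 4: General data.* The expectations on both sides of (12) are bounded by $\mathbb E|\Psi(Y)|$, uniformly in $h$. By approximation, (12) therefore holds for all integrable $\Psi$. By the Cameron–Martin theorem, the law of $g+\mathcal A^*W_0$ is equivalent to that of $g$. This transfers (a) to every $W_0$, and multiplying $\Psi$ by the density transfers (b).

For (c), suppose that $m_i\le1$ for all $i$. By Lemma 2, the solution is then almost surely locally 1-sparse if and only if $\prod_{\Xi_h}f_0=1$. So (b) gives the limit, which is positive since $\Delta_{\hat y}(f_0)\ge1$. The lower bound follows from Corollary 1.

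Let $N\ge2$. By Remark 2 and (11) with $k=1$, the measure $\mu_g$ charges a pair $e\not\ni0$ with positive probability. By equivalence of the laws, so does $\mu_{\hat y}$. In that event $\Delta_{\hat y}(f_0)<\Delta_{\hat y}(1)$. ∎

**Remark 4.** On each grid $\Xi_h$ is a function of the data. Formula (12) concerns the joint law of $(Y,\Xi_h)$ and does not assert convergence for fixed data. In the limit, given the data, the number of mixed pixels is a sum of independent Bernoulli variables with means $\ell/(1+\ell)$, where $\ell$ runs through the eigenvalues of $\mathcal L_{\hat y}$. This conditional law is computed from the residual alone, without knowledge of $\sigma$ or $W_0$.

## 5 Conclusions

With Gaussian noise, $\ell^{1,\infty}$-regularized solutions are much closer to local 1-sparsity than the size of the region boundaries suggests. For square integrable blurs the expected number of mixed pixels is bounded independently of the resolution, and the limit law is determinantal given the data. For the planar Radon transform the number grows like $M^{1/4}$ and the statistics are Poisson.

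All results hold for arbitrary $W_0$. A nearly 1-sparse reconstruction is therefore no evidence that the true image is locally sparse, or that the selected atoms are correct.

Some noise is necessary. If $\sigma=\beta=0$ and $A$ and $B$ are injective, every feasible matrix is the solution for its own data. We have not treated counting noise or a data-dependent choice of $v$.

## A Construction of the Interface Measure

Here we prove Lemma 5.

*Step 1: A determinant bound.* Let $D_1,\dots,D_k\subset\Omega$ be disjoint compact sets, and fix $e_1,\dots,e_k\in\mathcal E$. We claim that there is $c>0$ with

$$
\det G\big((x_1,e_1),(x_1',e_1),\dots,(x_k,e_k),(x_k',e_k)\big)\ge c\prod_n|x_n-x_n'|^2\qquad\forall\,x_n,x_n'\in D_n.\tag{16}
$$

Orthogonal projections do not increase Gram determinants. We may therefore restrict $\hat\kappa$ to a ball on which it is not almost everywhere zero. Then $x\mapsto a(x)$ is continuously differentiable.

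After division by the product, the left-hand side of (16) is the Gram determinant of the vectors

$$
a(x_n)\otimes b_{e_n}\qquad\text{and}\qquad\frac{a(x_n')-a(x_n)}{|x_n'-x_n|}\otimes b_{e_n}.
$$

Suppose that its infimum is zero. Pass to a minimizing sequence along which the points and the directions of $x_n'-x_n$ converge. Each difference quotient then converges to a difference quotient or a directional derivative, and the limiting vectors are linearly dependent.

These vectors are convolutions of $\kappa$ with finitely supported $\mathbb R^T$-valued distributions. The distributions are linearly independent, because the $D_n$ are disjoint and $b_{e_n}\ne0$. This contradicts the injectivity noted at the beginning of Section 4.

Since $d\ge2$, the function $|x-x'|^{-1}$ is integrable over $\Omega^2$. By (16), $(\det G)^{-1/2}$ is thus integrable over $\prod_nD_n^2$.

*Step 2: Pointwise limits.* Let $\delta_\varepsilon(s)$ be the density of $\mu_g^\varepsilon$. Let $\mathbf s$ have distinct positions and let $\Psi$ be bounded and continuous. As $\varepsilon_1,\dots,\varepsilon_k\to0$,

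$$
\mathbb E\Big[\Psi(g)\prod_n\delta_{\varepsilon_n}(s_n)\Big]\longrightarrow\rho(\mathbf s)\,\mathbb E[\Psi(g^{\mathbf s})\chi^{\mathbf s}].\tag{17}
$$

Indeed, condition on $q=t$. The conditioned noise is $\xi^{\mathbf s}+\sum_n(G^{-1}t)_n\phi(s_n)$. By (10), the indicators of the sets $O_{e_n}$ are almost surely continuous at $t=0$. Averaging over $|t_n|<\varepsilon_n$ gives (17). The same computation bounds the left-hand side by $\|\Psi\|_\infty(\det G(\mathbf s))^{-1/2}$.

*Step 3: Existence.* Let $f\in C(\mathcal X)$ be supported on one mark $e$. By (16), (17) and dominated convergence, $\mathbb E[\mu_g^\varepsilon(f)\mu_g^{\varepsilon'}(f)]$ has a limit as $\varepsilon,\varepsilon'\to0$. So $\mu_g^\varepsilon(f)$ is Cauchy in $L^2$. By linearity this holds for all $f\in C(\mathcal X)$.

Choose a sequence $\varepsilon\to0$ along which the convergence is almost sure for a countable dense set of functions containing $1$. Define $\mu_y$ as the weak limit of $\mu_y^\varepsilon$ along this sequence if it exists, and as zero otherwise. Then $\mu_g^\varepsilon(f)\to\mu_g(f)$ in $L^2$ for every continuous $f$.

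Let $\mu_e$ be the part of $\mu_g$ with mark $e$. The portmanteau theorem and Fatou's lemma give

$$
\mathbb E\,(\mu_e\otimes\mu_e)\{|x-x'|<\eta\}\le C\iint_{|x-x'|<\eta}\frac{dx\,dx'}{|x-x'|}\longrightarrow0\qquad(\eta\to0).
$$

Hence $\mu_g$ almost surely has no atoms, and $\mu_g^{\otimes k}$ is carried by tuples with distinct positions.

*Step 4: Proof of (11).* Let $f_n$ be continuous and supported in $D_n\times\{e_n\}$, with disjoint compact sets $D_n$. By (16) and the bound in Step 2, the products $\prod_n\mu_g^\varepsilon(f_n)$ are bounded in $L^2$. They converge in probability, hence in $L^1$.

Multiply (17) by $\prod_nf_n(s_n)$ and integrate. Dominated convergence applies, since $\det G$ is bounded below on $\prod_nD_n$. This yields (11) for $F(\mathbf s,y)=\Psi(y)\prod_nf_n(s_n)$.

Both sides of (11) are measures on the set of pairs $(\mathbf s,y)$ with distinct positions, and they are finite when $\mathbf s$ is restricted to a compact subset. Functions of the above form determine such measures. So (11) holds for all Borel $F\ge0$. ∎
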